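# A Simpler $O(\log n)$-Approximation for Min-Sum k-Clustering and Balanced k-Median

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Min-Sum k-Clustering* asks for a partition of an $n$-point metric space into $k$ clusters with the least total distance between points that share a cluster. In *Balanced k-Median*, each cluster also has a center, and a point pays its distance to the center times the size of its cluster. Behsaz, Friggstad, Salavatipour and Sivakumar gave randomized polynomial-time algorithms for both problems whose expected cost is $O(\log n)$ times the optimum. We give a simpler proof of this result.

Like theirs, our proof combines a tree embedding with a 2-approximation for Balanced k-Median on 2-hierarchically separated trees (2-HSTs). The 2-approximation is new. We estimate the cost from the sizes and locations of the clusters alone, and minimize the estimate by a dynamic program with three numbers per subtree. Cluster sizes are not rounded, and no structure of optimal solutions is needed. An appendix gives a short proof of the exact result of Behsaz et al. for 2-HSTs when sizes are rounded up to powers of two.

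## 1 Introduction

Many clustering objectives are indifferent to how large a cluster becomes. This paper concerns two in which large clusters are expensive. In both, the input is a metric $d$ on a set $V$ of $n$ points and an integer $1\le k\le n$, and we must partition $V$ into clusters $C_1,\dots,C_k$. In *Min-Sum k-Clustering* (MSkC) the cost is $\sum_i\sum_{\{j,j'\}\subseteq C_i}d(j,j')$. In *Balanced k-Median* (BkM) we also choose centers $c_1,\dots,c_k\in V$, and the cost is $\sum_i |C_i|\sum_{j\in C_i}d(c_i,j)$.

Behsaz, Friggstad, Salavatipour and Sivakumar [4] proved that both problems have an $O(\log n)$-approximation. Most of their argument is a dynamic program for hierarchically separated trees (HSTs), which follows the points entering and leaving each subtree. We show that this bookkeeping can be replaced by a formula.

### 1.1 Related Work

MSkC goes back to Sahni and Gonzalez [10] and is APX-hard [7]. Bartal, Charikar and Raz [3] reduced it to BkM and used HSTs to obtain an $O(\epsilon^{-1}\log^{1+\epsilon}n)$-approximation for every constant $\epsilon>0$. They also achieved a constant factor with $O(k)$ clusters. The $O(\log n)$ ratio of [4] is still the best known in polynomial time for general metrics (see [5]).

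More can be done in other settings. Banerjee, Ostrovsky and Rabani [2] obtain a constant factor for MSkC by discarding a small fraction of the points. Naderi, Rezapour and Salavatipour [9] give quasi-polynomial time approximation schemes for several classes of metrics. Karthik et al. [8] give a fixed-parameter approximation scheme with parameter $k$.

Our model is the folklore algorithm for capacitated $k$-median on trees, written up by Adamczyk et al. [1, Section 4.1]. It records only the number of facilities in a subtree and the net number of clients crossing the edge above it. This is not enough for BkM, where the price of crossing an edge depends on the cluster.

### 1.2 Results and Techniques

We give a deterministic polynomial-time 2-approximation for BkM on 2-HSTs. It yields randomized polynomial-time algorithms for BkM and MSkC in general metrics with expected cost $O(\log n)$ times the optimum. These are the guarantees of [4].

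The proof in [4] rounds cluster sizes to powers of two and restricts the optimal solutions by exchange arguments. It then runs a two-level dynamic program, indexed by a node, one of its children, and seven more parameters linked by consistency constraints.

We instead view a cluster of size $m$ as $m$ *seats*, each of weight $m$. If a subtree has more seats than points, we charge it for the lightest surplus seats. These charges determine the optimum up to a factor of 2. If the surplus contains a whole cluster, that cluster can be moved up the tree without increasing the total charge. After such moves, each charge is just the surplus times the smallest cluster size in the subtree, and a knapsack-style recurrence minimizes the total.

Some ingredients come from earlier work. The reductions in Section 2 are those of [3, 4]. From [4] we also take the idea of charging a connection to the edges above its center. The role of the smallest cluster was suggested by Lemma 2 of [4], although our 2-approximation does not use that lemma. The only result we use without proof is the tree embedding of [6].

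Behsaz et al. derive their 2-approximation from an exact algorithm for the rounded problem [4, Theorem 1]. We do not need this, but Appendix A gives a short proof of it as well. We do not treat their approximation schemes or their algorithm for line metrics.

## 2 An $O(\log n)$-Approximation for General Metrics

**Definition 1** *A* 2-HST *is a rooted tree $T$ with leaf set $V$ and a label $\Delta(v)$ on each node. Labels are zero on leaves and positive elsewhere, and $\Delta(v)\le\Delta(p(v))/2$, where $p(v)$ is the parent of $v$. The distance $d_T(x,y)$ between two leaves is the label of their least common ancestor.*

This includes the 2-HSTs of [4]. We use the following theorem of Fakcharoenphol, Rao and Talwar [6]. For every $n$-point metric $(V,d)$, one can sample in polynomial time a 2-HST $T$ such that, for all $x,y\in V$, we always have $d_T(x,y)\ge d(x,y)$, and $\mathbb E[d_T(x,y)]\le O(\log n)\,d(x,y)$.

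On a 2-HST it is enough to find at most $k$ nonempty clusters, with centers that may coincide. Indeed, if $c'$ is a point of a cluster nearest to its center $c$, then every point $j$ of the cluster satisfies
$$d_T(c',j)\le\max\{d_T(c',c),d_T(c,j)\}=d_T(c,j).\tag{1}$$
So we can move each center into its own cluster, and then split off other points as singletons until there are exactly $k$ clusters. Neither step raises the cost.

**Theorem 1** *BkM and MSkC in general metrics have randomized polynomial-time algorithms whose expected cost is $O(\log n)$ times the optimum.*

**Proof.** Sample $T$ and run the 2-approximation of Theorem 2 below. The cost of the output under $d$ is at most its cost under $d_T$. This is at most twice the cost under $d_T$ of a fixed solution that is optimal for $d$. Taking expectations proves the claim for BkM.

For MSkC, let $P(C)=\sum_{\{j,j'\}\subseteq C}d(j,j')$. The triangle inequality gives $P(C)\le|C|\sum_{j\in C}d(c,j)$ for every $c\in V$. By averaging, some $c\in C$ has $|C|\sum_{j\in C}d(c,j)\le 2P(C)$. Hence the same partition serves for MSkC, with a further loss of at most 2. ■

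## 3 Approximating BkM in 2-HSTs

Fix a 2-HST $T$ with root $r$, and write $d$ for $d_T$. Let $T_v$ be the subtree rooted at $v$, and let $n_v$ be the number of points (leaves) in it. We write $a^+=\max\{a,0\}$, and OPT for the optimal BkM cost.

**Theorem 2** *BkM on 2-HSTs has a deterministic polynomial-time 2-approximation.*

### 3.1 Plans and Their Overflow

A plan specifies the sizes and locations of the clusters, but not their points.

**Definition 2** *A* plan *is a list of at most $k$ pairs $(u_i,m_i)$, where $u_i$ is any node of $T$ and the $m_i$ are positive integers with sum $n$. We say that cluster $i$ has size $m_i$ and places $m_i$* seats, *each of* weight *$m_i$, at $u_i$.*

*Let $s_v$ be the number of seats placed in $T_v$. The* overflow *$W_v$ is the total weight of the $(s_v-n_v)^+$ lightest of these seats. The* value *of the plan is*
$$\Phi=\sum_i m_i^2\,\Delta(u_i)+\sum_{v\ne r}W_v\,\Delta(p(v)).\tag{2}$$

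Equivalently, $W_v$ is the least total weight of seats whose removal leaves at most $n_v$ seats in $T_v$. We first show that the least value of a plan lies between OPT and $2\,\mathrm{OPT}$.

**Lemma 1** *Some plan has $\Phi\le 2\,\mathrm{OPT}$.*

**Proof.** Take an optimal solution, set $(u_i,m_i)=(c_i,|C_i|)$, and give each point of $C_i$ one seat of cluster $i$. The first sum in (2) is zero, since centers are leaves. If we remove from $T_v$ the seats whose points lie outside $T_v$, at most $n_v$ seats remain. Therefore $W_v\le\sum_{i:\,c_i\in T_v}m_i\,|C_i\setminus T_v|$, and
$$\Phi\le\sum_i\sum_{j\in C_i}m_i\sum_{v:\ c_i\in T_v,\ j\notin T_v}\Delta(p(v)).$$
The nodes $p(v)$ in the innermost sum are distinct nodes on the path from $c_i$ to the least common ancestor of $c_i$ and $j$. Their labels sum to at most $(1+\frac12+\frac14+\cdots)\,d(c_i,j)=2d(c_i,j)$. ■

For the other direction we use Hall's theorem for laminar families, in the following form.

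**Lemma 2** *Suppose that each of $n$ seats is assigned a node, called its* range, *and that for every $v$ at most $n_v$ seats have their range in $T_v$. Then in polynomial time we can match the seats to the points so that a seat with range $v$ receives a point of $T_v$.*

**Proof.** Fill the seats greedily, deepest range first. When a seat with range $v$ is reached, every point already taken from $T_v$ belongs to another seat with range in $T_v$. There are at most $n_v-1$ such seats, so some point of $T_v$ is free. ■

**Lemma 3** *Given a plan of value $\Phi$, we can find a BkM solution of cost at most $\Phi$ in polynomial time.*

**Proof.** Let each node $v$ *mark* the $(s_v-n_v)^+$ lightest seats in $T_v$, breaking ties arbitrarily. The root marks none. The range of a marked seat is the parent of the highest node that marks it. The range of an unmarked seat is the node where it is placed. A seat with range in $T_v$ is placed in $T_v$ and is not marked by $v$, so there are at most $n_v$ such seats. Hence Lemma 2 applies.

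Let $C_i$ consist of the points matched to the seats of cluster $i$, and let $c_i$ be any leaf of $T_{u_i}$. If a seat of cluster $i$ has range $\rho$, then both its point and $c_i$ lie in $T_\rho$. The point therefore pays at most $m_i\Delta(\rho)$. For an unmarked seat, this is the seat's share of the term $m_i^2\Delta(u_i)$. For a marked seat, it is the seat's share of $W_v\Delta(p(v))$, where $v$ is the highest node marking it. ■

### 3.2 Settled Plans

The overflow of a subtree may involve many clusters. We next show that one is enough. Let $t_v$ be the smallest size of a cluster placed in $T_v$, with $t_v=n$ if there is none. Call a plan *settled* if
$$s_v-n_v<t_v\quad\text{for every node }v.\tag{3}$$
In a settled plan, the $(s_v-n_v)^+$ lightest seats of $T_v$ can all be taken from a smallest cluster. Thus
$$W_v=t_v\,(s_v-n_v)^+.\tag{4}$$

**Lemma 4** *For every plan there is a settled plan of no greater value.*

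**Proof.** Suppose that $s_v-n_v\ge t_v$. Then $v\ne r$, because $s_r=n_r$. Move a smallest cluster in $T_v$, of size $t=t_v$, to $p(v)$. Its $t$ seats can be counted among the $s_v-n_v$ lightest in $T_v$, so $W_v$ drops by $t^2$. No subtree gains a seat, so no other overflow increases.

The second sum in (2) thus drops by at least $t^2\Delta(p(v))$, while the first grows by at most this amount. Each move brings a cluster closer to the root, so after finitely many moves the plan is settled. ■

### 3.3 The Recurrence

Set $\Delta(p(r))=0$. By (2) and (4), the value of a settled plan is $\sum_v\phi_v$, where
$$\phi_v=\Delta(v)\sum_{i:\,u_i=v}m_i^2\;+\;\Delta(p(v))\,t_v\,(s_v-n_v)^+ .$$

The *signature* $(q,s,t)$ of a list of clusters consists of their number, their total size and their smallest size. The empty list has signature $(0,0,n)$. We only need signatures with $q\le k$ and $s,t\le n$. Joining two lists combines their signatures by
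$$(q,s,t)\oplus(q',s',t')=(q+q',\ s+s',\ \min\{t,t'\}).$$
For tables $A$ and $B$ indexed by signatures, define
$$(A*B)(\sigma)=\min\{A(\sigma')+B(\sigma''):\ \sigma'\oplus\sigma''=\sigma\},$$
where an empty minimum is $\infty$.

**The table.** Let $A_v(\sigma)$ be the minimum of $\sum_{z\in T_v}\phi_z$ over all lists of clusters placed in $T_v$ that have signature $\sigma$ and satisfy (3) at every node of $T_v$.

**Computing the entries.** The option of placing at most one cluster at $v$ is described by the table $E_v$ with $E_v(0,0,n)=0$, with $E_v(1,m,m)=m^2\Delta(v)$ for $1\le m\le n$, and with all other entries $\infty$. Let $z_1,\dots,z_\ell$ be the children of $v$, where $\ell=0$ for a leaf, and put
$$B_v=\underbrace{E_v*\cdots*E_v}_{k\text{ times}}*A_{z_1}*\cdots*A_{z_\ell}.$$
Then
$$A_v(q,s,t)=\begin{cases}B_v(q,s,t)+\Delta(p(v))\,t\,(s-n_v)^+&\text{if }s-n_v<t,\\ \infty&\text{otherwise.}\end{cases}\tag{5}$$

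To verify (5), note that a list in $T_v$ consists of at most $k$ clusters at $v$ and one list in each child's subtree. The terms and constraints within a child's subtree depend only on that child's list. So $B_v$ accounts for everything except the second term of $\phi_v$ and the constraint (3) at $v$. Both of these depend only on the signature, and (5) includes them.

**Proof of Theorem 2.** Evaluate (5) from the leaves up. Each table has $O(kn^2)$ entries, and we compute at most $(k+1)|T|$ products of two tables, so this takes polynomial time. The least value of a settled plan is $\min_{q,t}A_r(q,n,t)$, and backtracking finds such a plan. By Lemmas 1 and 4, its value is at most $2\,\mathrm{OPT}$. Lemma 3 turns it into a solution of no greater cost. ■

## 4 Conclusion

On a 2-HST, three numbers per subtree suffice to approximate BkM within a factor of 2. In Section 3, the ratio between the labels of a parent and its child matters only for the geometric series in Lemma 1. If labels drop by a factor of at least $\mu>1$ along each edge, the same algorithm is therefore a $\frac{\mu}{\mu-1}$-approximation. The logarithmic loss in general metrics comes entirely from the embedding, and the existence of a constant-factor approximation there remains open.

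## References

[1] M. Adamczyk, J. Byrka, J. Marcinkowski, S. M. Meesum, and M. Włodarczyk. Constant factor FPT approximation for capacitated k-median. arXiv:1809.05791, 2018.

[2] S. Banerjee, R. Ostrovsky, and Y. Rabani. Min-sum clustering (with outliers). arXiv:2011.12169, 2020.

[3] Y. Bartal, M. Charikar, and D. Raz. Approximating min-sum k-clustering in metric spaces. In Proc. of STOC, 2001.

[4] B. Behsaz, Z. Friggstad, M. R. Salavatipour, and R. Sivakumar. Approximation algorithms for min-sum k-clustering and balanced k-median. Algorithmica, 2019. Preliminary version in Proc. of ICALP, 2015.

[5] A. Dallal and R. Krauthgamer. Dimension reduction and coresets for min-sum k-clustering. arXiv:2610.38920, 2026.

[6] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. In Proc. of STOC, 2003.

[7] V. Guruswami and P. Indyk. Embeddings and non-approximability of geometric problems. In Proc. of SODA, 2003.

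[8] Karthik C. S., E. Lee, Y. Rabani, C. Schwiegelshohn, and S. Zhou. A fixed parameter sublinear time approximation scheme for metric min-sum clustering. arXiv:2610.15148, 2026.

[9] I. Naderi, M. Rezapour, and M. R. Salavatipour. Approximation schemes for min-sum k-clustering. In Proc. of ESA, 2023.

[10] S. Sahni and T. Gonzalez. P-complete approximation problems. Journal of the ACM, 23(3):555–565, 1976.

## A Exact Algorithm for Restricted BkM in 2-HSTs

Let $N=2^{\lceil\log_2 n\rceil}$. In *Restricted* BkM (RBkM), each cluster $C_i$ has a *multiplier* $M_i$, which is a power of two with $|C_i|\le M_i\le N$. The cost is $\sum_i M_i\sum_{j\in C_i}d(c_i,j)$. As before, we allow at most $k$ nonempty clusters.

To solve this problem exactly, we add a fourth number to the signature. The next lemma and its exchange argument are due to Behsaz et al. [4, Lemmas 1 and 2]. The simplification comes afterwards, where our Lemma 2 replaces their flow constraints.

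**Lemma 5** *In an optimal RBkM solution on a 2-HST, every center lies in its own cluster. Moreover, if a center $f\in T_v$ serves a point outside $T_v$, then no center in $T_v$ has a smaller multiplier than $f$.*

**Proof.** If a center lies outside its cluster, move it to a nearest point of the cluster. By (1) no point pays more, and that point pays strictly less. This proves the first claim.

Now suppose that $f$ serves $j\notin T_v$, and that a center $g\in T_v$ has multiplier $M_g\le M_f/2$. Let $D=d(f,j)=d(g,j)$, so that $d(f,g)\le\Delta(v)\le D/2$. Exchange the points $j$ and $g$ between the two clusters, keeping the centers fixed. The cost changes by $M_f\,d(f,g)+M_gD-M_fD\le0$. The new solution is optimal and has a center outside its cluster, a contradiction. ■

A *profile* gives each node $v$ four integers $(q_v,s_v,t_v,x_v)$, with $0\le q_v\le k$, with $0\le x_v\le s_v\le n$, and with $t_v\le N$ a power of two. It must satisfy the following conditions.

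1. At a leaf, either $(q_v,s_v,t_v)=(0,0,N)$, or $q_v=1$ and $1\le s_v\le t_v$.
2. At an internal node, with $z$ ranging over its children,
$$q_v=\sum_z q_z,\qquad s_v=\sum_z s_z,\qquad t_v=\min_z t_z,\qquad x_v\le\sum_{z:\,t_z=t_v}x_z.$$
3. At every node, $s_v-x_v\le n_v$.
4. At the root, $s_r=n$ and $x_r=0$.

The value of the profile is $\sum_{v\ne r}\bigl(\Delta(p(v))-\Delta(v)\bigr)\,t_v\,x_v$.

**Lemma 6** *Some profile has value equal to the optimal RBkM cost. Conversely, any profile can be turned in polynomial time into an RBkM solution whose cost is at most its value.*

**Proof.** Take an optimal solution. Let $q_v$ be the number of centers in $T_v$, let $s_v$ be the number of points they serve, and let $t_v$ be their least multiplier ($N$ if there are none). Let $x_v$ count the points outside $T_v$ that they serve.

By Lemma 5, the centers are distinct, and each of these $x_v$ points is served with multiplier $t_v$. If $v$ is internal, such a point is therefore counted in $x_z$ for a child $z$ with $t_z=t_v$. This gives the inequality in condition 2, and the other conditions are immediate. The value equals the cost, because $d(c,j)$ is the telescoping sum of $\Delta(p(v))-\Delta(v)$ over the nodes $v$ with $c\in T_v$ and $j\notin T_v$.

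Conversely, given a profile, open a center at each leaf $v$ with $q_v=1$. Give it multiplier $t_v$ and $s_v$ seats of weight $t_v$. Working upwards, let every node $v$ pass $x_v$ seats of weight $t_v$ to its parent. A leaf passes its own seats, and condition 2 ensures that an internal node has received enough.

Let the range of a seat be the node where it stops. Exactly $s_v-x_v\le n_v$ seats have their range in $T_v$, so Lemma 2 matches the seats to the points. A point in a seat of weight $M$ and range $\rho$ pays at most $M\Delta(\rho)$. By the same telescoping, these bounds sum to the value of the profile. ■

It remains to find a profile of least value. Extend $\oplus$ to quadruples $(q,s,t,x)$ by adding the $x$-coordinates of those operands that attain the minimum $t$. Define $*$ from $\oplus$ as in Section 3.3.

For an internal node $v$, let $B_v$ be the product of the tables $A_z$ of its children. For a leaf, let $B_v$ be zero at $(0,0,N,0)$ and at every $(1,s,t,s)$ with $1\le s\le t$, and $\infty$ elsewhere. Set
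$$A_v(q,s,t,x)=\bigl(\Delta(p(v))-\Delta(v)\bigr)\,t\,x+\min_{x'\ge x}B_v(q,s,t,x')$$
if $s-x\le n_v$, and $A_v(q,s,t,x)=\infty$ otherwise. At the root we compute only the entries with $x=0$.

By induction, $A_v(q,s,t,x)$ is the least contribution of the nodes of $T_v$ to the value, subject to conditions 1–3 in $T_v$ and to the given quadruple at $v$. So the least value of a profile is $\min_{q,t}A_r(q,n,t,0)$, and backtracking finds such a profile. All tables have polynomial size. With Lemma 6, this proves Theorem 1 of [4]:

**Theorem 3** *An optimal solution to RBkM on a 2-HST can be found in polynomial time.*
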